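# Clearing a Combinatorial Options Market with Expiring Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A *combinatorial option* is a call or put on a linear combination of assets. Wang et al. (EC 2021) designed an exchange that matches such options without risk, and asked how it should set its clearing rule. We study this question for a fixed number of assets and bounded, divisible, i.i.d. orders that expire after $D$ arrivals, with each match covered on its own. A rule's *loss* is the long-run net profit per order that it gives up, relative to an exchange that can wait forever. Running the mechanism of Wang et al. on the live order book has worst-case loss $\Omega(D^{-1/2})$, however the clearing times are chosen.

We then determine how far any other rule can improve on this. If each option involves at most $k$ assets, every rule has worst-case loss at least $D^{-\alpha}$ up to logarithmic factors, where
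$$\alpha=\min\Big\{1,\ \frac12+\frac{3}{2k}\Big\}.$$
This holds even for rules that see the future. Provided the exchange can buy the underlying assets, an online rule attains this exponent without knowing the order distribution. Options on up to three assets therefore have the same optimal exponent as a single good, and every further asset lowers it.

## 1 Introduction

A call on "1 AAPL + 2 MSFT" with strike 300 pays $\max\{S_{\rm AAPL}+2S_{\rm MSFT}-300,0\}$. When traders choose their own weights and strikes, two orders rarely name the same contract. Wang, Pennock, Devanur, Rothschild, Tao, and Wellman [21] address this with a mechanism, called M.2, that matches orders on different contracts. It fills orders so as to maximize *net profit*, the net premium received minus the worst-case liability at expiration.

M.2 solves one order book, whereas an exchange receives orders over time. In preliminary experiments, Wang et al. found that continuous clearing earned about 30% less than batch clearing. They left open how to set the clearing rule, and in particular how often to clear. Waiting allows better matches but delays execution.

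We model the limit on delay by letting each order expire after $D$ arrivals. Orders are bounded, divisible, and independent draws from one distribution. The number of assets is fixed. As in M.2, each match must be covered on its own. Our upper bounds also let the exchange buy the underlying assets as part of a match. Our lower bounds hold with or without this ability.

### 1.1 Choosing When to Clear

We first keep M.2 and vary only the clearing times. Clearing every $\tau\le D$ orders has worst-case loss $\Theta(\tau^{-1/2})$ per order. In particular, continuous clearing can lose a constant amount per order. No schedule improves on order $D^{-1/2}$, even one chosen with hindsight (Theorem 1).

### 1.2 Choosing What to Clear

An exchange can also hold back part of a profitable order to balance a later match. Our main result determines what all rules of this or any other kind can achieve (Theorems 2 and 3). Up to logarithmic factors, the worst-case rates are as follows.

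| Clearing rule | Loss per order | Patience $D$ needed for loss $\varepsilon$ |
|---|---|---|
| M.2 with the best clearing times | $D^{-1/2}$ | $\varepsilon^{-2}$ |
| Best rule, at most $k\le3$ assets per option | $D^{-1}$ | $\varepsilon^{-1}$ |
| Best rule, at most $k\ge4$ assets per option | $D^{-1/2-3/(2k)}$ | $\varepsilon^{-2k/(k+3)}$ |

For two-asset options, the case in the experiments of Wang et al., the required patience falls quadratically. As $k$ grows, the possible gain in the exponent tends to zero. The rule that attains these rates splits each accepted order between two consecutive matches.

### 1.3 Roadmap

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 analyzes M.2 under arbitrary clearing times. Section 5 proves the lower bound for all rules and then gives the matching algorithm. Section 6 lists open questions. One approximation lemma is proved in Appendix A.

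## 2 Related Work

### 2.1 Dynamic Market Clearing

Wang et al. [21] prove that computing one optimal match is coNP-hard. Froese et al. [12] show that the closely related problem of testing a sum of such payoffs for positivity is W[1]-hard in the dimension. Our lower bounds concern sequences of matches and allow unlimited computation.

Budish et al. [7] argue for frequent batch auctions, and Brinkman and Wellman [6] tune the clearing interval empirically. Adversarial arrivals with deadlines have been studied for one good [4], for graphs [2], and for hypergraphs [19]. Liu et al. [16] give a competitive rule for balancing waiting and matching costs.

The closest work has stochastic arrivals. Loertscher et al. [17] show for one good that storing efficient traders improves on clearing the whole book. Section 4 uses this effect together with standard random-walk estimates. Kerimov et al. [14] treat multiway matches among finitely many types, with guarantees that depend on a general-position gap. Kanoria [13] treats a continuum of types matched in pairs, and finds rates that depend on the dimension. An options exchange has both a continuum of types and matches of unbounded size. We know of no earlier tight rate for this setting.

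### 2.2 Approximation and Vector Balancing

The number $\frac12+\frac3{2k}$ is known from a static problem, the approximation of zonoids by zonotopes [5, 18]. It also governs approximation by shallow ReLU networks [3, 20]. We borrow several ideas from that literature. The test functions in our lower bound are ridgelets [8], and Siegel and Xu [20] also obtain lower bounds from nearly orthogonal ridge functions. Appendix A follows Matoušek's use of small cells that few hyperplanes cross [18], with a minimax form of the reweighting argument of Chazelle and Welzl [9].

The feedback step in our algorithm is a fractional version of the self-balancing walk of Alweiss et al. [1], which Dwivedi and Mackey [10] apply to feature maps. That walk makes two parts of a sample nearly equal, so each part inherits half of the sample's imbalance. We need each match to have a small imbalance of its own. To get this, we add a second recursion that passes imbalance from expiring orders to new ones.

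## 3 Background and Notations

There are $U$ assets, with values $S\in\mathbb R_{\ge0}^U$ at expiration. Fix $1\le k\le U$. Throughout, $c$, $C$, and the constants in asymptotic notation depend only on $U$.

**Orders.** An order for one contract is a triple $o=(\sigma,v,p)$. The sign $\sigma$ is $+1$ for a buy order and $-1$ for a sell order, and $p\in[0,U+1]$ is the limit price. The contract pays
$$f_v(S)=\max\{v\cdot(S,1),0\},\qquad v\in[-1,1]^{U+1},$$
where at most $k$ of the first $U$ coordinates of $v$ are nonzero. A call with weights $\omega$ and strike $K$ has $v=(\omega,-K)$, and the corresponding put has $v=(-\omega,K)$.

**Matches.** We scale the assets so that one share of each costs $1$. The cost of covering a liability $f$ with cash $L$ and shares $\zeta$ is
$$\Lambda(f)=\inf\Big\{L+\sum_i\zeta_i:\ L\in\mathbb R,\ \zeta\ge0,\ f(S)\le L+\zeta\cdot S\ \text{ for all }S\ge0\Big\}.$$
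A match that fills a quantity $x_t\ge0$ of each order $o_t$ has net profit
$$\Pi=\sum_t x_t\sigma_tp_t-\Lambda\Big(\sum_t x_t\sigma_tf_{v_t}\Big).$$
Maximizing $\Pi$ is exactly M.2, with unlimited standing offers to sell each asset at price $1$. Requiring $\zeta=0$ gives M.2 without these offers, and can only lower $\Pi$.

**Clearing rules.** In period $t=1,2,\dots$, an order $o_t$ is drawn independently from a distribution $\mathcal D$. It is *live* in periods $t,\dots,t+D-1$. In each period, a *clearing rule* may execute one match with $\Pi\ge0$ among the live orders. The total fill of each order is at most $1$. A rule is *online* if it uses only the orders seen so far. It is *myopic* if, whenever it clears, it maximizes $\Pi$ over the remaining quantities of all live orders.

**Loss.** A *fill policy* is a measurable map $x$ from orders to $[0,1]$. Define
$$\operatorname{val}(x)=\mathbb E[x(o)\sigma p]-\Lambda\big(\mathbb E[x(o)\sigma f_v]\big),\qquad V(\mathcal D)=\sup_x\operatorname{val}(x).$$
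The *loss* of a rule is
$$V(\mathcal D)-\liminf_{T\to\infty}\frac1T\,\mathbb E[\text{total net profit in periods }1,\dots,T].$$
The map $\Lambda$ is sublinear, so merging all matches and applying Jensen's inequality shows that the loss is nonnegative. Theorem 1(a) shows that very large batches approach $V(\mathcal D)$.

The next example explains why the upper bounds need the offers on the underlying assets.

**Example 1** (No access to the underlying assets). Let $U=k=3$ and require $\zeta=0$. For $i=1,\dots,n$, put $a_i=i/(2n)$ and $v_i=((2n)^{-2}-a_i^2,\,2a_i,\,-1,\,0)$. Each order picks an option uniformly, and is equally likely to be a bid at $1$ or an ask at $1/2$. Filling everything gives $V\ge1/4$.

On the ray through $(1,a_i,a_i^2)$, only option $i$ pays, and its payoff is unbounded. A buy order can therefore be filled only together with a sell order for the same option. The state $S=0$ forces $L\ge0$. Every rule thus earns at most $D/n$ per period, which tends to zero as $n$ grows. ∎

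**Normalized states.** Put $z=(S,1)/(1+\sum_iS_i)$, a point of the probability simplex $Z\subset\mathbb R^{U+1}$. We write $f(z)$ for $f(S)/(1+\sum_iS_i)$, so that $f_v(z)=\max\{v\cdot z,0\}$. Let $\|f\|=\sup_{z\in Z}|f(z)|$. Taking $L=\zeta_i=\|f\|$ gives
$$\Lambda(f)\le(U+1)\|f\|.\tag{1}$$
For a fill policy $x$, define
$$F_o=x(o)\sigma f_v,\qquad \xi_o=F_o-\mathbb EF,\qquad \pi(o)=x(o)\sigma p-\Lambda(\mathbb EF).$$
Then $\mathbb E\pi=\operatorname{val}(x)$, $|\pi|\le C$, and $\|\xi_o\|\le2$. For weights $w_t\ge0$, sublinearity and (1) show that the match with fills $w_tx(o_t)$ satisfies
$$\Pi\ \ge\ \sum_tw_t\pi(o_t)-(U+1)\Big\|\sum_tw_t\xi_{o_t}\Big\|.\tag{2}$$

Finally, we use Freedman's inequality [11]. If martingale differences are bounded in absolute value by $b$, and their conditional variances sum to at most $s^2$, then their sum $M$ satisfies
$$\Pr(|M|\ge r)\le2\exp\Big(-\frac{r^2}{2s^2+2br/3}\Big).\tag{3}$$

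## 4 Clearing with Mechanism M.2

A myopic rule can use up a valuable order on a trade that is barely profitable.

**Example 2** (Keen and weak orders). Let $\mathcal D_1$ be uniform on four orders for the call with payoff $f=\max\{S_1-1,0\}$:

- a *keen* bid at $7/8$ and a *keen* ask at $1/8$;
- a *weak* bid at $1/4$ and a *weak* ask at $3/4$.

Suppose a keen bid and a weak ask arrive before one clearing, and the other two orders arrive before the next. M.2 earns $1/8$ each time. Saving the keen bid for the keen ask would earn $3/4$. ∎

For any rule on $\mathcal D_1$, let $y$ be the net quantity that the exchange sells in a period. Define the *waste* of the period as the sum of $|y|$, the weak quantity filled, and the keen quantity that expires unfilled. Let $W_t$ be the number of keen bids minus the number of keen asks that have arrived by period $t$. Let $I_t$ be the same signed total for the keen quantity still available after period $t$. Conservation of quantity gives, for $s<t$,
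$$\big|(W_t-W_s)-(I_t-I_s)\big|\le\text{total waste in periods }s+1,\dots,t.\tag{4}$$

**Lemma 1.** *On $\mathcal D_1$, the loss of any rule is at least one quarter of its long-run expected waste per period. This loss is $\Omega(1/D)$.*

*Proof.* Filling exactly the keen orders gives $V\ge3/16$. Since $\Lambda(yf)=\max\{y,0\}$, measuring all prices from $1/2$ gives
$$\Pi\le\tfrac38(\text{keen quantity filled})-\tfrac14(\text{weak quantity filled})-\tfrac12|y|.$$
Keen orders arrive at rate $1/2$, so summing over periods proves the first claim.

For the second, note that $|I_t|\le D$ and $\mathbb E|W_{s+n}-W_s|\ge c\sqrt n$. Take $n=\lceil CD^2\rceil$ with $C$ large. By (4), every $n$ consecutive periods have expected waste at least $D$. ∎

**Theorem 1.** *Let $1\le\tau\le D$.*

*(a) A myopic rule that clears every $\tau$ periods, and can buy the underlying assets, has loss $O(\tau^{-1/2})$ on every distribution.*

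*(b) On $\mathcal D_1$, every myopic rule has loss $\Omega(D^{-1/2})$. If it clears at least once in any $\tau$ consecutive periods, its loss is $\Omega(\tau^{-1/2})$. Both bounds allow the clearing times to depend on future orders, and hold with or without purchases of the underlying assets.*

*Proof.* (a) Fix a fill policy $x$. At each clearing, the exchange could apply $x$ to the $\tau$ new orders. Let $\epsilon_t$ be independent random signs. Each $F_{o_t}(z)$ is a $1$-Lipschitz function of $v_t\cdot z$ that vanishes at zero. The symmetrization and contraction inequalities [15, Lemma 6.3 and Theorem 4.12] therefore give
$$\mathbb E\Big\|\sum_{t\le\tau}\xi_{o_t}\Big\|\le2\,\mathbb E\Big\|\sum_{t\le\tau}\epsilon_tF_{o_t}\Big\|\le4\,\mathbb E\sup_{z\in Z}\Big|\sum_{t\le\tau}\epsilon_tv_t\cdot z\Big|\le4\sqrt{(U+1)\tau}.$$
Apply (2), divide by $\tau$, and take the supremum over $x$.

(b) Let $n_0\ge64$ be a large constant. If $D<n_0$, Lemma 1 proves both bounds. Otherwise, take $n=D$ for the first bound and $n=\max\{\tau,n_0\}$ for the second. In both cases $n\le D$.

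Divide time into stretches of $6n$ periods, and number the periods of one stretch from $1$. Consider the event that

1. any $n$ consecutive periods of the stretch contain at least $n/8$ orders of each of the four kinds; and
2. $W_t-W_s\ge\sqrt n$ for all $s\in(n,3n]$ and $t\in(4n,6n]$.

The probability of the first condition tends to one, by (3) and a union bound. That of the second has a positive limit, by Donsker's theorem. So the event has probability at least $c$. We claim that it forces waste at least $\sqrt n$ in the stretch.

Suppose the waste is smaller. Then both $(n,3n]$ and $(4n,6n]$ contain a clearing time. For the second bound this holds by assumption. For the first, an interval with no clearing would see all keen orders from its first half expire, and there are at least $n/4$ of them.

At either clearing time, the last $n$ periods have brought at least $n/8$ weak orders on each side. All of these are live, and the weak quantity filled in the stretch is less than $\sqrt n\le n/8$. Some weak bid and some weak ask thus remain after the match. No keen order can remain, since pairing it with the opposite weak order would increase $\Pi$.

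Hence $I_s=I_t=0$ at the two clearing times. Now (4) gives waste at least $\sqrt n$, a contradiction. By Lemma 1, the loss is $\Omega(n^{-1/2})$. ∎

## 5 General Clearing Rules

### 5.1 A Lower Bound for All Clearing Rules

With one contract, the only obstacle is a surplus of buyers or sellers. With custom weights and strikes, the live contracts also fail to hedge each other exactly. For $k\ge4$, this second obstacle is the larger one.

**Theorem 2.** *For each $1\le k\le U$, there is a distribution of orders on at most $k$ assets, independent of $D$, on which every clearing rule has loss*
$$\Omega(D^{-1})\quad\text{if }k\le3,\qquad\qquad\Omega\big(D^{-\frac12-\frac3{2k}}(\log D)^{-1/2}\big)\quad\text{if }k\ge4.$$
*This holds for rules that see all future orders, with or without purchases of the underlying assets.*

*Proof.* Lemma 1 covers $k\le3$. Let $k\ge4$ and let $D$ be large. We use only the first $k$ assets and write their values as $(S_1,Y)$. For any probability density $\mu$ on $[0,1]^k$, integrating the constraint in the definition of $\Lambda$ gives
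$$\Lambda(f)\ge\int f\mu.\tag{5}$$
In each period, we will choose a density that raises the values of options that traders want to buy, and lowers the values of those they want to sell.

*The distribution.* Draw $\sigma\in\{\pm1\}$, $a\in[0,1]^{k-1}$, and $K\in[1/2,3/4]$ independently and uniformly. The payoff and limit price are
$$f=\max\{S_1+a\cdot Y-K,0\},\qquad p=\int_{[0,1]^k}f+\sigma\beta,\qquad\beta=\tfrac1{64}.$$
The integral lies in $[1/32,k]$, so the price is in range. Filling every order has zero mean liability, so $V\ge\beta$. Write $f_t$ for the payoff of order $t$.

*Test functions.* Fix a smooth function $\Phi$ supported in $[-1,1]$ whose derivative $\Psi=\Phi^{(k+1)}$ has $\Psi(0)=1$. Fix a smooth probability density $\kappa$ on $\mathbb R^{k-1}$ supported in $[0,1/(4k)]^{k-1}$. Let $h=c_0D^{-1/k}$, where $c_0<1/4$ is a small constant. For order $t$, define
$$G_t=\Psi\Big(\frac{S_1+a_t\cdot Y-K_t}{h}\Big)\kappa(Y),\qquad g_t=\frac{\partial^2G_t}{\partial S_1^2}.$$
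On the support of $G_t$, we have $S_1\in[1/4-h,\,3/4+h]\subset(0,1)$. Thus $\int g_t=0$. Integrating by parts twice in $S_1$ gives
$$R_{ts}:=\int f_tg_s=\int\Psi\Big(\frac{K_t-K_s-(a_t-a_s)\cdot Y}{h}\Big)\kappa(Y)\,dY.$$
In particular, $R_{tt}=1$.

**Claim 1.** *For $s\ne t$, we have $\mathbb E|R_{ts}|\le Ch^k$, with $C$ independent of $c_0$.*

Let $\rho=\|(a_t-a_s,K_t-K_s)\|_\infty$. If some coordinate of $a_t-a_s$ has absolute value $\rho$, integrate by parts $k+1$ times in the corresponding coordinate of $Y$. This gives $|R_{ts}|\le C(h/\rho)^{k+1}$.

Otherwise $|K_t-K_s|=\rho$, while $|(a_t-a_s)\cdot Y|\le\rho/4$ on the support of $\kappa$. Then $R_{ts}=0$ whenever $3\rho/4>h$.

Since $\Psi$ is bounded, both cases give $|R_{ts}|\le C\min\{1,(h/\rho)^{k+1}\}$. The pair $(a_s,K_s)$ has density at most $4$ on $\mathbb R^k$, and integrating over it proves the claim.

Put $X_t=\sum_{s:\,0<|s-t|<D}|R_{ts}|$. By Claim 1, we can fix $c_0$ so that $\mathbb EX_t\le1/4$. For a period $r$, let $g^{(r)}=\sum\sigma_tg_t$, summed over the orders live in that period.

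**Claim 2.** *Let $\eta=c_1\sqrt{h^3/(D\log D)}$, with $c_1$ a small constant. With probability at least $1-1/(4D)$, we have $\eta|g^{(r)}|\le1$ throughout $[0,1]^k$.*

At a fixed point, the terms $\sigma_tg_t$ are independent, symmetric, and bounded by $Ch^{-2}$. Each is nonzero with probability at most $8h$, because $K_t$ is uniform. Their variances therefore sum to at most $CDh^{-3}$.

For large $D$, we have $Dh\ge\log D$. Inequality (3) then bounds the sum by $C\sqrt{Dh^{-3}\log D}$, with a failure probability that can be made any fixed inverse power of $D$ by increasing $C$. The function $g^{(r)}$ is $CDh^{-3}$-Lipschitz. A union bound over a grid of $D^{O(1)}$ points proves the claim.

*Bounding the profit.* Call a period *good* if the event in Claim 2 holds, and *bad* otherwise. In a good period, $1+\eta g^{(r)}$ is a probability density. By (5), every match in that period satisfies
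$$\Pi\le\sum_tx_t\Big(\beta-\eta\sigma_t\int f_tg^{(r)}\Big)\le\sum_tx_t(\beta-\eta+\eta X_t).$$
In a bad period, the uniform density gives $\Pi\le\beta\sum_tx_t$. This exceeds the last expression by at most $\eta D$.

For large $D$, we have $\eta\le\beta$, so the coefficients $\beta-\eta+\eta X_t$ are nonnegative. They do not depend on the period, and each order has total fill at most one. For every order sequence and every choice of matches, the total net profit through period $T$ is therefore at most
$$\sum_{t\le T}(\beta-\eta+\eta X_t)+\eta D\cdot\#\{\text{bad periods up to }T\}.$$
Its expectation is at most $T(\beta-\eta/2)$. The loss is at least $\eta/2$, which has the stated order. ∎

### 5.2 An Order-Splitting Algorithm That Attains the Exponent

Let $D\ge4$, $m=\lfloor D/2\rfloor$, and $\alpha=\min\{1,\frac12+\frac3{2k}\}$. The *type* of an order is obtained by rounding $p$ and the coordinates of $v$ toward zero, to multiples of $1/D$. The set $\mathcal T$ of all types has size $m^{O(1)}$.

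For now, suppose that orders come from a known distribution on $\mathcal T$, and fix an optimal fill policy $x$. We divide the orders into blocks of $m$. The accepted quantity $x(o)$ of each order is split between the match at the end of its own block and the match at the end of the next. Both occur before the order expires. By (2), it suffices to make the weighted sum of the $\xi_o$ small in every match.

We first represent these functions by short vectors. Below, $|\cdot|$ denotes the Euclidean norm.

**Lemma 2.** *For every distribution on $\mathcal T$, fill policy, and finite set $Z_0\subset Z$, there is a map $\phi$ from $\mathcal T$ to a Euclidean space with $\mathbb E\phi=0$ and $|\phi(o)|\le1$, such that every $z\in Z_0$ satisfies*
$$\min_\psi\Big\{|\psi|^2+m\,\mathbb E\big(\xi_o(z)-\langle\phi(o),\psi\rangle\big)^2\Big\}\le\Gamma^2,\qquad\Gamma=Cm^{1-\alpha}\log^{3/2}m\ge1.\tag{6}$$

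The proof is in Appendix A. Algorithm 1 balances these vectors. Its variable $\theta_j$ records the imbalance that block $j$ should absorb from earlier blocks. Its variable $e_t$ corrects sampling error within the block.

---

**Algorithm 1.** Split orders between consecutive matches.

**Input:** the map $\phi$, the matrix $H=\mathbb E[\phi\phi^\top]$, and a parameter $\lambda\ge1$.

Set $\theta_1=0$. For each block $j=1,2,\dots$, with orders numbered $o_1,\dots,o_m$:

1. Set $e_0=0$. For $t=1,\dots,m$, put $y_t=\theta_j+e_{t-1}/\lambda$.
   - If $|\langle\phi(o),y_t\rangle|>1/2$ for some $o\in\mathcal T$, *halt* the block: set $w_t=\dots=w_m=1/2$ and go to step 2.
   - Otherwise, set $w_t=\frac12-\langle\phi(o_t),y_t\rangle$ and $e_t=e_{t-1}+w_t\phi(o_t)+H\theta_j$.
2. Plan match $j$. Each order of block $j$ gets its weight $w_t$, and each order of block $j-1$ gets one minus its own weight.
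3. Set $\theta_{j+1}=(mH+\lambda I)^{-1}\big(mH\theta_j+\sum_{t=1}^m\phi(o_t)\big)$.

---

All weights lie in $[0,1]$. Whether a block halts at step $t$ is determined before $o_t$ is seen.

**Lemma 3.** *Fix $j\ge1$ and a state $z$ satisfying (6). The weighted sum of $\xi_o(z)$ in match $j$ has absolute value at most $5\lambda\Gamma$, except with probability $Cm|\mathcal T|e^{-\lambda/40}$.*

*Proof.* Let $\psi$ attain the minimum in (6), and put $r(o)=\xi_o(z)-\langle\phi(o),\psi\rangle$. Then
$$|\psi|\le\Gamma,\qquad\mathbb Er=0,\qquad m\,\mathbb Er^2\le\Gamma^2,\qquad|r|\le3\Gamma,\qquad\mathbb E[r\phi]=\psi/m.\tag{7}$$
The last identity is the first-order condition for $\psi$. Fix a unit vector $u$.

*The carried imbalance.* Put $N=(mH+\lambda I)^{-1}$. By step 3,
$$\langle u,\theta_j\rangle=\sum_{i<j}\ \sum_{o\text{ in block }i}\big\langle(mHN)^{j-1-i}Nu,\ \phi(o)\big\rangle.$$
The terms are independent, centered, and bounded by $1/\lambda$. For each eigenvalue $a\ge0$ of $mH$,
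$$\sum_{n\ge0}\Big(\frac a{a+\lambda}\Big)^{2n}\frac a{(a+\lambda)^2}=\frac a{2a\lambda+\lambda^2}\le\frac1{2\lambda}.$$
The total variance is thus at most $1/(2\lambda)$. By (3), $|\langle u,\theta_j\rangle|\le1/4$ except with probability $2e^{-\lambda/40}$.

*The error within a block.* Until the block halts, the conditional mean of $w_t\phi(o_t)$ is $-Hy_t$. Put $d_t=w_t\phi(o_t)+Hy_t$ at these steps, and $d_t=0$ from the halt onward. These are martingale differences with $|d_t|\le2$. Their conditional covariance is at most $H$, because $w_t\in[0,1]$ for every possible $o_t$.

Until the halt, $e_t=(I-H/\lambda)e_{t-1}+d_t$. So $e_t$ agrees with
$$\tilde e_t=\sum_{i\le t}(I-H/\lambda)^{t-i}d_i.$$
Each eigenvalue $a$ of $H$ lies in $[0,1]$ and satisfies $\sum_{n\ge0}a(1-a/\lambda)^{2n}\le\lambda$. For fixed $t$, the sum $\langle u,\tilde e_t\rangle$ therefore has increments at most $2$ and total conditional variance at most $\lambda$. By (3), $|\langle u,\tilde e_t\rangle|\le\lambda/4$ except with probability $2e^{-\lambda/40}$.

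Apply these two bounds to blocks $j-1$ and $j$, to every $t$, and to the directions of $\psi$ and of all $\phi(o)$ with $o\in\mathcal T$. Suppose that they all hold. By induction on $t$, neither block halts. Moreover, $|\langle\psi,y_t\rangle|\le\Gamma/2$ throughout both blocks.

*The vector sum.* In block $j$, we have $\sum_tw_t\phi(o_t)=e_m^{(j)}-mH\theta_j$, where the superscript names the block. By step 3, the weighted sum of $\phi$ in match $j$ is
$$\sum_{o\text{ in block }j-1}\phi(o)-\big(e_m^{(j-1)}-mH\theta_{j-1}\big)+\big(e_m^{(j)}-mH\theta_j\big)=\lambda\theta_j+e_m^{(j)}-e_m^{(j-1)}.$$
For $j=1$, the terms from block $0$ are zero. The inner product of this vector with $\psi$ is at most $3\lambda\Gamma/4$ in absolute value.

*The residual.* By (7), the conditional mean of $w_tr(o_t)$ before a halt is $-\langle\psi,y_t\rangle/m$. On the event above, these means sum to at most $\Gamma/2$ in absolute value in each block.

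The centered terms, set to zero from a halt onward, are martingale differences bounded by $6\Gamma$. Their total conditional variance is at most $\Gamma^2$. By (3), their sum in a block is at most $\lambda\Gamma$ in absolute value, except with probability $2e^{-\lambda/6}$. The same holds for the unweighted sum of $r$ over block $j-1$.

The weighted sum of $r$ in match $j$ is therefore at most $3\lambda\Gamma+\Gamma$ in absolute value. Adding $3\lambda\Gamma/4$ and summing the failure probabilities proves the lemma. ∎

**Theorem 3.** *Suppose the exchange can buy the underlying assets. For every $D\ge4$, there is an online clearing rule, depending only on $U$, $k$, and $D$, with loss*
$$O\big(D^{-\alpha}\log^{5/2}D\big)$$
*on every distribution of orders in the model of Section 3.*

*Proof.* *A known distribution on $\mathcal T$.* Let $Z_0$ be a $(1/m)$-net of $Z$ in the $\ell_1$ norm, of size $m^{O(1)}$. Take $\phi$ from Lemma 2, and let $\lambda=C\log m$ with $C$ large. For each match, the bound of Lemma 3 then holds on all of $Z_0$ with probability at least $1-1/m$.

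A match has at most $2m$ orders. Each $\xi_o$ is bounded by $2$ and is $2$-Lipschitz on $Z$ in the $\ell_1$ norm. The weighted sum in the match therefore has expected norm at most $5\lambda\Gamma+8$.

Run Algorithm 1 for an *epoch* of $D$ blocks, and then restart it. Outside the last block, the weights of each order sum to one. By (2), the planned matches of an epoch have expected net profit at least
$$mD\,V-Cm-CD\lambda\Gamma\ \ge\ mD\,(V-\delta),\qquad\delta=C'D^{-\alpha}\log^{5/2}D.\tag{8}$$

*An unknown distribution.* Let $\widetilde{\mathcal D}$ be the distribution of types under $\mathcal D$. By (1) and sublinearity, rounding changes the net profit of a match by $O(1/D)$ per unit filled. Averaging a fill policy within each type likewise gives $V(\widetilde{\mathcal D})\ge V(\mathcal D)-O(1/D)$.

The rule only observes during the first epoch. At the start of each later epoch, it carries out the construction above for the empirical distribution $\widehat{\mathcal D}$ of the types seen so far. It executes a planned match if the true net profit is nonnegative, and skips it otherwise. Skipping does not change later plans, so it cannot reduce the total.

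Since $\mathcal T$ is finite, $\widehat{\mathcal D}\to\widetilde{\mathcal D}$ in total variation almost surely. Since $V$ is Lipschitz in total variation, $V(\widehat{\mathcal D})\to V(\widetilde{\mathcal D})$. The planned profit of an epoch, computed from the types, is a uniformly bounded function of $mD$ types. The difference between its expectations under $\widehat{\mathcal D}$ and $\widetilde{\mathcal D}$ thus tends to zero. By (8) and bounded convergence, the long-run profit per order is at least $V(\mathcal D)-\delta-O(1/D)$. ∎

*Remark.* The proof uses only that $\Lambda$ is sublinear and that $\Lambda(f)\le C\|f\|$. It therefore also applies to an exchange that cannot buy the assets, if their values at expiration have a fixed upper bound.

## 6 Discussion

In the model studied here, tuning the clearing times of M.2 cannot push the worst-case loss below order $D^{-1/2}$. Letting the exchange hold back parts of orders improves the exponent to $\min\{1,\frac12+\frac3{2k}\}$. Neither more computation nor knowledge of future orders improves it further.

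Two questions remain. *First*, how well can a practical rule do? Our bounds differ by logarithmic factors, and their constants depend on $U$. Our construction enumerates $D^{O(U)}$ types, and we have bounded neither its running time nor the time it needs to learn the distribution.

*Second*, what happens under other settlement rules and order flows? Our lower bounds rely on covering each match separately. They do not apply to an exchange that uses the leftover payoff of one match to cover another. Our upper bounds rely on i.i.d. orders, and do not address traders who adapt their orders to the clearing rule.
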